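# WHAT DOES IT COST TO FIND THE RIGHT FAILURES? SOURCE DESIGN WITH AN UNKNOWN REWARD IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When failures are selected by an exponential tilt of return, the best allocation among failure sources depends on the unknown reward. How many extra failures does this dependence cost, and how many pilot rounds are useful? We answer both questions for known dynamics and proposals, exact selection of strength $\beta$, and rewards and trajectory features in the unit ball of a fixed dimension $d\ge3$. Suppose an allocation chosen with knowledge of the reward identifies the optimal policy from about $n$ failures, with $\beta$ and $n$ above dimension-dependent constants. Up to such constants and powers of $\log(\beta n)$, the worst-case cost over all finite collections of sources is $n\beta^d$ without a pilot, $n\beta^{(d-1)/2}+\sqrt{n\beta^d}$ with one pilot, and $n\beta^{(d-1)/2}$ with two. Fully sequential collection cannot improve the last rate. The lower bounds hold even when the informed allocation is the locally E-optimal one. The upper bounds depend neither on the number of sources nor on a uniform curvature bound. The results concern sample size and make no claim of computational efficiency.

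## 1 INTRODUCTION

A learner that collects failures can often choose their source, such as an initial condition, a controller, or a stress test. Anonymous (2027), henceforth the source paper, models each source as a known proposal tilted toward low return. Its Theorem 5 allocates a budget among sources to maximize the smallest eigenvalue of Fisher information.

That allocation depends on the reward being learned. The source paper's experiments therefore take a pilot sample from every source and then freeze the design, and the paper leaves pilot uncertainty to future work. The difficulty grows with the selection strength $\beta$. Moving the reward by $1/\beta$ can change a source's information by a constant factor, so strong selection can make a useful source hard to find.

We ask: *how closely can any learner approach the sample size of a design that knows the reward, and how much adaptivity does it need?* For fixed $d\ge3$, and in the worst case over collections of sources, we prove the following.

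- **No learner attains the local design's budget.** A factor of order $\beta^{(d-1)/2}$ is lost even by fully sequential collection. Without a pilot the factor is $\beta^d$, up to logarithms.
- **One pilot can be too few.** When the informed design needs a constant number of failures, every pilot-then-freeze procedure needs about $\beta^{d/2}$.
- **These limits are attained.** We match each lower bound up to logarithms. In particular, two pilots and a final allocation achieve the fully sequential rate.

Section 2 reviews earlier work. Section 3 defines the benchmark and states the lower bounds, and Section 4 gives the matching designs. Appendices A and B contain the proofs.

## 2 RELATED WORK

**Local and sequential design.** Locally optimal designs and sequential allocation against the hardest alternative go back to Chernoff (1953; 1959). Chaudhuri et al. (2015) show that, under regularity conditions, two stages attain the optimal leading term in active likelihood estimation. Wagenmaker & Foster (2023) give a general complexity measure for learning an optimal allocation. We determine the worst-case finite-sample overhead for bounded exponential families, for every number of rounds.

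**Burn-in for logistic models.** Logistic measurements are sources with two outcomes. The algorithm of Jun et al. (2021) starts with a burn-in that scales with the inverse of the smallest outcome variance. This can be exponential in the parameter norm even when one measurement would quickly settle the decision. They also prove that such dependence is necessary on some instances. Mason et al. (2022) shorten the warm-up on certain instances, and Zhou et al. (2025) compete polynomially with the best implementable active learner. Our comparator knows the parameter when it chooses its allocation, and our overhead is polynomial in $\beta$ on every instance. Our sequential lower bound adapts the familiar device of hiding one informative measurement on a sphere (Dasgupta, 2004; Dong et al., 2019). The one- and two-round lower bounds and the matching upper bounds are the main new arguments.

**Convex approximation.** We use Dudley's (1974) approximation theorem together with Helly's theorem, as in the quantitative Helly results of De Loera et al. (2017). Packing central parts of convex sets follows the cap-covering method of Bárány & Larman (1988). Pairing a cap with a polar set of directions follows Arya et al. (2022). We also use barycentric spanners (Awerbuch & Kleinberg, 2008) and stability of curvature under bounded shifts (Bach, 2010).

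## 3 PROBLEM FORMULATION AND THE LIMIT OF LOCAL DESIGN

**Decision model.** An *instance* consists of a finite discounted MDP with known dynamics, a covered policy class, and finitely many failure sources. The reward is $\theta_*^\top\phi(s,a)$, where $\theta_*$ lies in the closed unit ball $\mathbb B\subset\mathbb R^d$. Source $j$ has a known proposal $q_j$ on finitely many trajectories, whose discounted feature sums satisfy $\|\Phi(\tau)\|\le1$. Each draw from it independently follows

$$q^-_{j,\theta_*}(\tau)\propto q_j(\tau)\exp\{-\beta\theta_*^\top\Phi(\tau)\},$$

with $\beta\ge2$ known. Its Fisher information is $F_j(\theta)=\beta^2\mathrm{Cov}_{q^-_{j,\theta}}[\Phi]$. A probability vector $w$ is *locally E-optimal* at $\theta$ if it maximizes $\lambda_{\min}(\sum_jw_jF_j(\theta))$.

Throughout, $d\ge3$ is fixed and $c,C$ denote positive constants depending only on $d$. A tilde hides such constants and powers of $\log(\beta n)$, or of $\log(\beta/\varepsilon)$ when an accuracy $\varepsilon$ is specified.

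**The informed budget.** Let $\mathrm{Alt}(\theta)$ contain those $\theta'\in\mathbb B$ that have a covered optimal policy which is suboptimal for $\theta$. Write $H_j^2(\theta,\theta')=1-\sum_\tau\sqrt{q^-_{j,\theta}(\tau)q^-_{j,\theta'}(\tau)}$ for squared Hellinger distance, and define

$$n(\theta,w)=\Big[\inf_{\theta'\in\mathrm{Alt}(\theta)}\sum_jw_jH_j^2(\theta,\theta')\Big]^{-1},\qquad n^\star(\theta)=\inf_w n(\theta,w).$$

A learner that is handed an allocation with $n(\theta_*,w)\le n$ recovers an optimal policy by maximum likelihood from $Cn\log(\beta n)$ failures (Appendix B.3).

**Definition 1 (Cost with $r$ rounds).** *In each round, a learner chooses a list of sources using earlier observations and internal randomness, and receives one failure per entry. Let $N_r(\beta,n)$ be the least $N$ such that every instance admits an $r$-round learner that draws at most $N$ failures and returns a covered optimal policy with probability at least $0.9$ whenever $n^\star(\theta_*)\le n$.*

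Thus $r=1$ is a fixed design, $r=2$ is pilot-then-freeze, and $r=\infty$ is fully sequential.

### 3.1 What no learner can avoid

**Theorem 1 (Limits of local design).** *There are $\beta_0,n_0$ depending only on $d$ such that, for $\beta\ge\beta_0$, $n\ge n_0$, and $L=\log(\beta n)$,*

$$N_\infty\ge c\,n\beta^{(d-1)/2},\qquad N_2\ge c\sqrt{n(\beta/L)^d},\qquad N_1\ge c\,n(\beta/L)^d.$$

*These bounds persist if success is required only at parameters where every locally E-optimal allocation $w$ has $n(\theta_*,w)\le n$.*

The first construction has on the order of $\beta^{(d-1)/2}$ sources. On it, no adaptive rule improves on uniform allocation by more than a logarithmic factor. The second construction arranges candidate rewards in blocks. A pilot reveals the block but usually not the useful source within it, so the final round must spread its budget over the whole block.

## 4 SOURCE DESIGN WITHOUT THE REWARD

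Our designs solve a stronger problem than policy recovery. They predict the failure law of every source, including those never sampled.

**Theorem 2 (Predicting all sources).** *For every instance, $\beta\ge2$, and $\varepsilon\in(0,1]$, a learner can return $\widehat\theta\in\mathbb B$ satisfying $\max_jH_j^2(\widehat\theta,\theta_*)\le\varepsilon$ with probability at least $0.9$, using*

1. *$\widetilde O(\beta^d/\varepsilon)$ failures in one round;*
2. *$\widetilde O(\beta^{(d-1)/2}/\varepsilon+\sqrt{\beta^d/\varepsilon})$ failures in two rounds;*
3. *$\widetilde O(\beta^{(d-1)/2}/\varepsilon)$ failures in three rounds.*

An estimate that no source distinguishes from the truth cannot be an alternative that the informed allocation rules out. This gives the main result.

**Theorem 3 (The cost at every level of adaptivity).** *For fixed $d\ge3$, $\beta\ge\beta_0$, and $n\ge n_0$,*

$$N_r(\beta,n)=\begin{cases}\widetilde\Theta\big(n\beta^d\big),&r=1,\\[2pt] \widetilde\Theta\big(n\beta^{(d-1)/2}+\sqrt{n\beta^d}\big),&r=2,\\[2pt] \widetilde\Theta\big(n\beta^{(d-1)/2}\big),&3\le r\le\infty.\end{cases}$$

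For example, with four features and constant $n$, the three costs are $\beta^4$, $\beta^2$, and $\beta^{3/2}$ up to logarithms. In general, the second pilot improves the worst-case rate when $n$ is much smaller than $\beta$.

### 4.1 From pilots to a final allocation

Concavity of the log-likelihood makes the set of plausible rewards convex. A pilot chosen greedily for information leaves a plausible set with a convex *core*, on which every source's law is nearly constant. Only caps of limited volume protrude beyond this core (Lemma 4).

The main step shows that the final round pays for the volume of *one* such cap, although their union can be much larger (Lemma 5). In the coordinates $\beta\theta$, a pilot of size $m$ leaves caps of volume about $\beta^d/m$. The final round then costs about $n(\beta^d/m+\beta^{(d-1)/2})$, and balancing gives the two-round rate. With three rounds, the first pilot confines the unresolved rewards to volume $\beta^{d-1}$. The second reduces the caps to volume $\beta^{(d-1)/2}$.

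### 4.2 Collection implications

Theorem 2 also gives a sufficient pilot size for the source paper's plug-in design, using curvature only at the true reward.

**Corollary 1 (A sufficient pilot for E-optimal design).** *Suppose the E-optimal value at $\theta_*$ is at least $\beta^2\lambda$, for a known $\lambda\in(0,1]$. Three rounds and $\widetilde O(\beta^{(d-1)/2}/\lambda)$ failures suffice to find, with probability at least $0.9$, an allocation attaining at least $e^{-4}$ times that value.*

## 5 CONCLUSION

A locally optimal allocation does not account for the failures spent in finding it. In fixed dimension, the worst-case cost of that search is polynomial in the selection strength, and two pilots attain the best possible exponent. Appendix C records the limits of this conclusion.

## A ADDITIONAL THEORETICAL RESULTS

This appendix develops the tools for the upper bounds. Put $x=\beta\theta$, $X=\beta\mathbb B$, $Z=-\Phi$, and $h=\beta^{(d-1)/2}$. From now on, laws and distances are indexed by $x\in\mathbb R^d$:

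$$p_{j,x}(\tau)=q_j(\tau)e^{x\cdot Z(\tau)-\Lambda_j(x)},\qquad \Sigma_j(x)=\nabla^2\Lambda_j(x)=\mathrm{Cov}_{p_{j,x}}[Z]\preceq I.$$

The log-likelihood of $m$ draws is concave and $2m$-Lipschitz in $x$.

### A.1 Divergences and flat sets

The *midpoint gap* of $\Lambda_j$ is

$$J_j(x,y)=\frac{\Lambda_j(x)+\Lambda_j(y)}2-\Lambda_j\Big(\frac{x+y}2\Big)=\frac12\int_0^1\min(t,1-t)\,(y-x)^\top\Sigma_j(x+t(y-x))(y-x)\,dt.\tag{1}$$

Let $D_j(x,y)=\mathrm{KL}(p_{j,x}\|p_{j,y})=\Lambda_j(y)-\Lambda_j(x)-\nabla\Lambda_j(x)\cdot(y-x)$. The function $D_j(x,\cdot)$ is nonnegative and convex, and its midpoint gap is also $J_j$. We have $H_j^2=1-e^{-J_j}\le\min(J_j,D_j)$, and $H_j$ obeys the triangle inequality.

For a list $S$ of length $\#S$, put $J_S=\sum_{j\in S}J_j$. A set is *$\eta$-flat for $S$* if $J_S\le\eta$ on all its pairs. It is *$\eta$-resolved* if it is $\eta$-flat for each individual source of the instance.

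**Lemma 1 (Shifts, curvature, and hulls).** *Let $\eta_0=1/(32(d+1)^2)$.*

(a) *$\Sigma_j(x+u)\preceq e^{2\|u\|}\Sigma_j(x)$. Translating both arguments by $u$ changes $J_j$ and $H_j^2$ by a factor of at most $e^{2\|u\|}$.*

(b) *If $\sum_jw_j\Sigma_j(x)\succeq\lambda I$, then $\sum_jw_jH_j^2(x,y)\ge c\lambda\min(1,\|x-y\|^2)$.*

(c) *If $\eta\le1$ and $H_j^2(z,x)\le\eta\eta_0$ for all $x\in P$, the closed convex hull of $P$ is $\eta$-flat for $j$.*

*Proof.* (a) We have $p_{j,x+u}\le e^{2\|u\|}p_{j,x}$, and a variance is the least second moment about a constant. This proves the first claim. The others follow from (1) and concavity of $1-e^{-t}$.

(b) By convexity of $\Lambda_j$, the function $J_j(x,\cdot)$ is nondecreasing along rays from $x$. We may therefore assume $\|x-y\|\le1$. Then $J_j\le1/8$, so $H_j^2\ge J_j/2$, and (1) and (a) give the bound.

(c) The $H_j$-diameter of $P$ is at most $\delta=2\sqrt{\eta\eta_0}$. We claim that a convex combination $y$ of $k$ points of $P$ is within $k\delta$ of every point of $P$. Write $y\in[a,y']$, where $a\in P$ and $y'$ combines $k-1$ points. Monotonicity and induction give $H_j(a,y)\le H_j(a,y')\le(k-1)\delta$, and the claim follows. By Carathéodory's theorem, the hull has diameter at most $2(d+1)\delta$. Hence $H_j^2\le\eta/2$ and $J_j\le\eta$ on it. □

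### A.2 Convex geometry

Write $|Q|$ for volume, $\nu(Q)=|Q+\mathbb B|$, and $\sigma_Q(u)=\max_{x\in Q}u\cdot x$. For compact convex $Q$ with centroid $g$, taken in its affine hull, let $\mathrm{mid}(Q)=(g+Q)/2$. Besides Helly's and John's theorems, we use three standard facts.

- The centroid satisfies $g-(Q-g)/d\subseteq Q$.
- The points within distance one of the boundary of a convex subset of $3X$ have volume at most $C\beta^{d-1}$. We call this the *shell bound*.
- For $\zeta\in(0,1]$, a convex body in $\mathbb B$ is contained in a polytope with at most $C\zeta^{-(d-1)/2}$ facets, at Hausdorff distance at most $\zeta$ (Dudley, 1974).

**Lemma 2 (Geometric tools).** *Let $Q$ be compact and convex, and let $z\in\mathrm{mid}(Q)$.*

(a) *If $f\ge0$ is convex on $Q$ with midpoint gaps at most $\eta$, then $f\le(2d+2)(f(z)+2\eta)$ on $Q$.*

(b) *Every closed halfspace containing $z$ contains volume at least $c|Q|$ of $Q$.*

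(c) *For a convex body $P\ni0$, the set $P^*=\{y:|y\cdot u|\le1\text{ for all }u\in P\}$ satisfies $c\le|P||P^*|\le C$.*

(d) *Suppose finitely many compact convex sets $Q_j$ have an intersection $E$ with nonempty interior. For $t\ge1$, at most $Ct^{(d-1)/2}$ of them already have their intersection inside $E+(E-E)/t$. This last set has volume at most $(1+C/t)|E|$.*

*Proof.* Place the centroid of $Q$ at zero, write $z=q/2$, and put $k=2d+1$. For $y\in Q$,

$$y'=z-\frac{y-z}k=\frac{k+1}{2k}\,q+\frac dk\Big(-\frac yd\Big)\in Q.$$

(a) On $[y,y']$, the chord of $f$ minus $f$ is concave and nonnegative. It is therefore at most twice its midpoint value, hence at most $2\eta$. Evaluating at $z=(y+ky')/(k+1)$ gives $f(y)/(k+1)\le f(z)+2\eta$.

(b) The sets $z\pm(Q-z)/k$ lie in $Q$ and are reflections of each other in $z$. The halfspace contains at least half of one of them.

(c) Choose a basis in $P$ of largest absolute determinant. In these coordinates $P$ lies between the standard simplex and $[-1,1]^d$. The volume product is invariant under linear maps.

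(d) By John's theorem we may assume $\mathbb B/d\subseteq E\subseteq\mathbb B$. Apply Dudley's theorem with $\zeta=1/(dt)$ and enlarge slightly. This gives an open polytope between $E$ and $E+(E-E)/t$. The closed outer halfspace of each facet misses $E$. By Helly's theorem, it misses the intersection of at most $d+1$ of the $Q_j$. Select these sets for every facet. The volume bound follows from $E-E\subseteq(d+1)(E-g)$, where $g$ is the centroid of $E$. □

### A.3 What a pilot leaves unresolved

**Lemma 3 (Convex confidence sets).** *Let $Q_0\subseteq X$ be nonempty, compact, and convex, let $S$ be a nonempty list, and let $\eta\in(0,1]$. Sampling each entry $M=\lceil C\eta^{-1}\log(\beta\,\#S/\eta)\rceil$ times yields a nonempty compact convex $Q\subseteq Q_0$ that is $\eta$-flat for $S$. If $x_*\in Q_0$, then $x_*\in Q$ with probability at least $0.99$.*

*Proof.* Let $\ell$ be the log-likelihood, $m=M\,\#S$, and $t=2+\log100+d\log(3\beta m)$. Set $Q=\{x\in Q_0:\ell(x)\ge\max_{Q_0}\ell-t\}$. For $x,y\in Q$,

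$$MJ_S(x,y)=\ell\big(\tfrac{x+y}2\big)-\tfrac12\big(\ell(x)+\ell(y)\big)\le t\le M\eta.$$

Each ratio $e^{\ell(x)-\ell(x_*)}$ has mean one. Apply Markov's inequality on a $1/m$-net of $X$ with at most $(3\beta m)^d$ points. By Lipschitz continuity, $\max_X\ell\le\ell(x_*)+t$ with probability at least $0.99$. □

**Lemma 4 (A pilot leaves a core).** *Let $U\subseteq X$ be nonempty, $v\ge1$, and $\eta\in(0,1]$. There is a list $S$ with*

$$\#S\le C\eta^{-1}(1+\nu(U)/v)\log(\beta/\eta)$$

*and the following property. Every nonempty compact convex $Q\subseteq U$ that is $0.01$-flat for $S$ contains a nonempty compact convex $\eta$-resolved set $E$ such that $\nu(Q')\le v$ for all compact convex $Q'\subseteq Q\setminus E$.*

*Proof.* Let the parameter $\xi$ be uniform on $U+\mathbb B$. Any fixed list of $m$ draws has mutual information at most $C\log(\beta m)$ with $\xi$. To see this, compare its law with the uniform mixture over a $1/m$-net of $2X$.

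Build a list for $m$ steps, each time adding the source whose fresh draw has the largest conditional mutual information with $\xi$. This uses no data. By the chain rule, some prefix $S$, with observations $Y_S$, satisfies

$$I(\xi;Y_j\mid Y_S)\le\iota:=C\log(\beta m)/m\qquad\text{for every }j.$$

Let $\widehat p_j$ be the posterior predictive law given $Y_S$, and set $r_j(x)=\mathbb E_xH^2(p_{j,x},\widehat p_j)$. Since $H^2\le\mathrm{KL}$, we have $\int_{U+\mathbb B}r_j\le\iota\,\nu(U)$.

Take $x,y\in Q$ and $u\in\mathbb B$. Lemma 1(a) gives $J_S(x+u,y+u)\le1/8$. The two laws of $Y_S$ thus have total variation at most $\sqrt{2J_S}\le1/2$. On their common mass, the triangle inequality gives

$$r_j(x+u)+r_j(y+u)\ge\tfrac14H_j^2(x+u,y+u)\ge cH_j^2(x,y).$$

Put $\bar r_j(x)=\int_{\mathbb B}r_j(x+u)\,du$. Let $Q_j$ be the closed convex hull of $\{x\in Q:\bar r_j(x)\le c'\eta\}$. For a small constant $c'$, the last display and Lemma 1(c) show that $Q_j$ is $\eta$-flat for $j$.

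Points of $Q\setminus Q_j$ at pairwise distances greater than two have disjoint unit balls inside $U+\mathbb B$. There are therefore at most $\iota\,\nu(U)/(c'\eta)$ of them. A maximal such family shows that $\nu(Q\setminus Q_j)\le C\iota\,\nu(U)/\eta$. For $m$ of the stated order, this is at most $v/(d+1)$.

Let $E=\bigcap_jQ_j$. By Helly's theorem, a compact convex $Q'\subseteq Q\setminus E$ is covered by at most $d+1$ of the sets $Q\setminus Q_j$. Hence $\nu(Q')\le v$. If $E$ is empty, this applies to $Q$ itself, and any single point of $Q$ can serve as $E$. If $S$ is empty, append an arbitrary source. □

### A.4 The final allocation

Let $E\subseteq Q\subseteq2X$ be nonempty compact convex sets, with $E$ being $1$-resolved. The pair has *overhang at most $v$* if, for every unit vector $\omega$,

$$\nu\big(\{x\in Q:\omega\cdot x\ge\sigma_E(\omega)+3\}\big)\le v.$$

Lemma 4 produces such pairs.

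**Lemma 5 (The last round pays for one cap).** *If $(Q,E)$ has overhang at most $v$ and $\varepsilon\in(0,1]$, there is a list $S$ with $\#S\le C(v+h)\log^{d+1}(\beta/\varepsilon)$ such that*

$$J_j(x,y)\le CJ_S(x,y)+\varepsilon/2\qquad\text{for all sources }j\text{ and all }x,y\in Q.$$

*Proof.* We find regions on which every source's covariance is stable, count them, and choose $d$ sources for each.

*Step 1: the core restricts likely features.* Fix $j$, let $g$ be the centroid of $E$, and put $W=Z-\nabla\Lambda_j(g)\in2\mathbb B$. Lemma 2(a) gives $D_j(g,b)\le4d+4$ for $b\in E$. Thus, for every $z\in\mathbb R^d$,

$$p_{j,z}/p_{j,b}=\exp\{(z-b)\cdot W-D_j(g,z)+D_j(g,b)\}\le Ce^{(z-b)\cdot W}.$$

Define $\psi_z(u)=\sigma_E(u)-z\cdot u$. If $\psi_z(W)\ge t$, then some $b$ in a fixed unit net of $E$ has $(b-z)\cdot W\ge t-2$. A union bound gives

$$p_{j,z}\{\psi_z(W)\ge t\}\le C\beta^de^{-t}\le\delta.\tag{2}$$

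Here $\delta=c_1\varepsilon/\beta^2\le1/2$, with $c_1$ fixed in Step 5, and $t=C\log(\beta/\varepsilon)\ge1$.

*Step 2: stable regions.* For $x\in Q$, define

$$P_x=\{u\in2\mathbb B:\psi_x(u)\le t+1\},\qquad T_x=x+P_x^*.$$

These convex bodies do not depend on $j$. Let $z\in T_x$. If $u\in P_x$, then $\psi_z(u)\le t+2$. If $u\in2\mathbb B\setminus P_x$, then $(t+1)u/\psi_x(u)\in P_x$ by homogeneity, so

$$\psi_z(u)\ge\psi_x(u)-\frac{\psi_x(u)}{t+1}\ge t.\tag{3}$$

By (2) and (3), the event $W\in P_x$ has probability at least $1-\delta$ under both $p_{j,x}$ and $p_{j,z}$. On this event their log-ratio is $(z-x)\cdot W$ plus a constant, so it varies by at most two. The ratio therefore lies in $[1/(2e^2),2e^2]$ there. Writing covariance as $\frac12\mathbb E(W-W')(W-W')^\top$ for independent copies gives

$$\Sigma_j(z)\preceq C(\Sigma_j(x)+\delta I),\qquad\Sigma_j(x)\preceq C(\Sigma_j(z)+\delta I).\tag{4}$$

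Also $T_x\subseteq Q^+:=Q+\mathbb B$. Indeed, a unit vector $u\in P_x$ has $z\cdot u\le x\cdot u+1$, and any other unit vector has $z\cdot u\le\sigma_E(u)$ by (3).

*Step 3: counting the regions.* Choose a maximal family $x_1,\dots,x_M\in Q$ with disjoint $T_{x_i}$. The products $T_{x_i}\times P_{x_i}$ are disjoint and, by Lemma 2(c), each has volume at least $c$. They lie in

$$\Omega=\{(z,u)\in Q^+\times2\mathbb B:\psi_z(u)\le t+2\},$$

so $M\le C|\Omega|$.

Let $a(\omega,s)$ be the volume of the cap $\{z\in Q^+:\omega\cdot z\ge\sigma_{Q^+}(\omega)-s\}$. Contraction toward a support point shows that $a(\omega,ks)\le k^da(\omega,s)$ for $k\ge1$. Put $s_\omega=\sigma_{Q^+}(\omega)-\sigma_E(\omega)\ge1$. If $s_\omega\le8$, then $a(\omega,s_\omega)\le8^da(\omega,1)$. Otherwise the overhang condition gives $a(\omega,s_\omega/2)\le v$. In both cases,

$$a(\omega,s_\omega)\le C(v+a(\omega,1)).$$

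The section of $\Omega$ at $u=\rho\omega$, for $0<\rho\le2$, is a cap of depth $s_\omega+(t+2)/\rho\le s_\omega(t+4)/\rho$. Its volume is thus at most $C(t/\rho)^d(v+a(\omega,1))$, and it is also at most $C\beta^d$. Integrate against $\rho^{d-1}d\rho\,d\omega$, using the second bound when $\rho\le1/\beta$:

$$|\Omega|\le C+Ct^d\log\beta\,\Big(v+\int a(\omega,1)\,d\omega\Big).\tag{5}$$

*Step 4: the average unit cap has volume $O(h)$.* Let $R_\omega$ be the cap of depth one. Suppose $z\in\mathrm{mid}(R_\omega)$ and $|R_\omega|>h$. If also $z\in R_{\omega'}$, apply Lemma 2(a) on $R_\omega$ to the affine function $y\mapsto\sigma_{Q^+}(\omega')-\omega'\cdot y$. It shows that the segment $[0,\omega']$ lies in $(2d+2)(R_\omega-z)^*$, a set of volume at most $C/h$. The directions $\omega'$ with $z\in R_{\omega'}$ therefore have spherical measure at most $C/h$.

All unit caps lie within distance one of $\partial Q^+$. Fubini's theorem and the shell bound give

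$$\int_{|R_\omega|>h}|R_\omega|\,d\omega=2^d\int_{|R_\omega|>h}|\mathrm{mid}(R_\omega)|\,d\omega\le C\beta^{d-1}/h=Ch.$$

The remaining directions contribute at most $Ch$. By (5), $M\le C(v+h)\log^{d+1}(\beta/\varepsilon)$.

*Step 5: choosing sources.* For each $i$, consider the union over $j$ of the ellipsoids $\Sigma_j(x_i)^{1/2}\mathbb B$. Choose within it a basis of its span with largest absolute determinant. Every vector of the union has coefficients in $[-1,1]$ in this basis. Let $S_i$ list the at most $d$ sources that supply the basis vectors. Comparing support functions and applying Cauchy–Schwarz gives

$$\Sigma_j(x_i)\preceq d\sum_{k\in S_i}\Sigma_k(x_i)\qquad\text{for every }j.$$

Let $S$ concatenate the $S_i$, with an arbitrary source added if they are all empty. For $x\in Q$, maximality gives a point common to $T_x$ and some $T_{x_i}$. Applying (4) through that point, in both directions, yields $\Sigma_j(x)\preceq C\sum_{k\in S}\Sigma_k(x)+C\delta I$. Now (1) gives $J_j\le CJ_S+C\delta\beta^2$ on $Q$. Choose $c_1$ to make the last term at most $\varepsilon/2$. □

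## B PROOFS

### B.1 Proof of Theorem 1

Both constructions specify a source by a positive sum $\mathcal Z(x)=\sum_\tau b_\tau e^{x\cdot Z_\tau}$ with $\|Z_\tau\|\le1$. To realize it, give the source its own start state with one action per term. That action has feature $-Z_\tau$ and proposal probability proportional to $b_\tau$. Failure probabilities are then proportional to the terms of $\mathcal Z(x)$.

Policies are evaluated from a uniform distribution on separate *decision states*. Each offers two actions, one with feature zero and one with a specified feature. All actions are covered and lead to an absorbing state with feature zero.

In each construction we show that every E-optimal allocation at every candidate parameter has $n(\theta,w)\le C_0/\varepsilon$, for any $\varepsilon\in(0,1]$. We then take $\varepsilon=C_0/n$ and $n_0=C_0$.

**Sequential learners.** Let $\{u_j\}$ be a maximal $\beta^{-1/2}$-separated subset of the unit sphere, and set

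$$\mathcal Z_j(x)=1+\varepsilon e^{u_j\cdot x-\beta}.$$

There is one decision state, with feature $e_1$. The candidates are the parameters $\theta=u_i$ with $|u_{i,1}|\ge1/2$. For large $\beta$, each sign of $u_{i,1}$ has at least $ch$ candidates. Draw a sign uniformly, and then a candidate uniformly among those with that sign.

Put $s_{ij}=\beta\|u_i-u_j\|^2$. Under $u_i$, the second outcome of source $j$ has probability $p_{ij}\le1/2$, which lies between $\frac12\varepsilon e^{-s_{ij}/2}$ and $\varepsilon e^{-s_{ij}/2}$. Separation gives $\sum_ie^{-s_{ij}/2}\le C$, so the prior mean of $p_{ij}$ is at most $C\varepsilon/h$.

Fix the learner's randomness and follow the history on which every draw gives the first outcome. Its answer is correct for at most one sign. The real history departs from this one with probability at most $CN\varepsilon/h$. Success probability $0.9$ therefore requires $N\ge ch/\varepsilon$.

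It remains to bound the E-optimal budget at $u_i$. We have $\Sigma_j=p_{ij}(1-p_{ij})u_ju_j^\top$. Let $f_1,\dots,f_{d-1}$ be an orthonormal basis of $u_i^\perp$. For large $\beta$, maximality supplies points $u_{j_k}$ within $2\beta^{-1/2}$ of $u_i+10d\beta^{-1/2}f_k$. The vectors $u_i$ and $\sqrt\beta(u_{j_k}-u_i)/(10d)$ form a matrix within operator distance $1/2$ of an orthogonal matrix. The corresponding $d$ sources have $s_{ij}\le C$. Uniform allocation on them thus has covariance at least $c\varepsilon I/\beta$.

Every E-optimal $w$ satisfies the same bound. Testing it against $f_1$ and using $(f_1\cdot u_j)^2\le s_{ij}/\beta$ gives $\sum_jw_js_{ij}e^{-s_{ij}/2}\ge c$. Since $se^{-s/2}$ is bounded and tends to zero, $w$ puts mass at least $c$ on sources with $s_{ij}\le C$.

For large $\beta$, each such source has $|u_{j,1}|\ge0.4$, with the sign of $u_{i,1}$. Every $\theta'\in\mathrm{Alt}(u_i)$ has $\theta'_1u_{i,1}\le0$, so $u_j\cdot\theta'\le0.92$. The second outcome thus has probability at least $c\varepsilon$ under $u_i$ and at most $\varepsilon e^{-0.08\beta}$ under $\theta'$. Hence $H_j^2\ge c\varepsilon$, and $n(u_i,w)\le C_0/\varepsilon$.

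**One and two rounds.** Let $s=C_1L\ge2$ for a large constant $C_1$. Take positive integers satisfying

$$m_1m_2\le\beta/(512ds),\tag{6}$$

and put $R=16sm_2$. The *blocks* are the points $b\in8R\{0,\dots,m_1-1\}^d$. The *sites* of block $b$ are the points $a\in b+8s\{0,\dots,m_2-1\}^d$. Each site has two candidates $y=a\pm e_1$, which represent the parameters

$$x_d=\beta/2+y_d,\qquad x_1=y_1x_d/\beta,\qquad x_k=y_k\quad(1<k<d).$$

By (6), $\|y\|_\infty\le\beta/(4d)$, so $x\in X$. For a site or block $a$, define the affine functions

$$\ell^a_1(x)=x_1-a_1x_d/\beta,\qquad\ell^a_k(x)=x_k-a_k\quad(1<k<d),\qquad\ell^a_d(x)=x_d-\beta/2-a_d.$$

At a candidate, $\ell^a_k$ equals $y_k-a_k$ times a factor in $[1/2,1]$. The $d$ gradients have norm less than two and form a matrix with smallest singular value at least $1/2$. Set

$$G^\kappa_{a,\rho}(x)=\prod_{k=1}^d\Big(1+e^{\kappa(\ell^a_k(x)-\rho)}+e^{\kappa(-\ell^a_k(x)-\rho)}\Big).$$

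Suppose each $|y_k-a_k|$ is either at most $\rho/2$ or at least $4\rho$. Then one term of the expanded product carries all but a fraction $2de^{-\kappa\rho/2}$ of its value. That term depends only on which differences are large and on their signs. Moreover, with $\Delta=\|y-a\|_\infty$,

$$G^\kappa_{a,\rho}\le3^de^{d\kappa\Delta},\qquad\text{and}\qquad G^\kappa_{a,\rho}\ge e^{\kappa\Delta/4}\ \text{ if }\Delta\ge4\rho.\tag{7}$$

Take $\kappa_1=1/(2d)$, $\kappa_2=\kappa_1/(16d)$, and $\kappa_3=\kappa_2/8$. Site $a$ of block $b$ has the source

$$\mathcal Z_a=G^{\kappa_1}_{b,R}+G^{\kappa_2}_{a,s}+\varepsilon\sum_{k=1}^de^{\kappa_3\ell^a_k},$$

where the two constant terms are merged into one trajectory. All features have norm at most one. Let the truth be a candidate $y$ at site $a_*$ of block $b_*$. There are three cases.

1. Suppose $b\ne b_*$. Each $|y_k-b_k|$ is at most $R/2$ or at least $4R$. Also $\Delta=\|y-b\|_\infty\ge4R$ and $\|y-a\|_\infty\le2\Delta$. By (7), the first summand is at least $e^{\kappa_1\Delta/4}$, while the others total at most $Ce^{\kappa_1\Delta/8}$. The outcome is determined by $(b,b_*)$, except with probability $Ce^{-cs}$.
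2. Suppose $b=b_*$ and $a\ne a_*$. Each $|y_k-a_k|$ is at most $s/2$ or at least $4s$, and $\Delta=\|y-a\|_\infty\ge4s$. The second summand is at least $e^{\kappa_2\Delta/4}$, while the others total at most $3^d+de^{\kappa_2\Delta/8}$. The outcome is determined by $(a,a_*)$, except with probability $Ce^{-cs}$.
3. Suppose $a=a_*$. The outcome is the constant trajectory, except with probability $C\varepsilon+Ce^{-cs}$. That trajectory has probability at least $c$, and each of the last $d$ terms has probability at least $c\varepsilon$. Hence $\Sigma_a(x)\succeq c\varepsilon I$.

For each first coordinate $\alpha$ of a site, include a decision state with feature $(e_1-\alpha e_d/\beta)/2$. The two candidates at site $a$ require opposite actions in state $a_1$. Every candidate has $|x_1-\alpha x_d/\beta|\ge1/2$ for all $\alpha$, so its alternatives lie at distance at least $1/4$ in $x$. Case 3 and Lemma 1(b) now give $n(\theta,w)\le C_0/\varepsilon$ for every E-optimal $w$.

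Draw the block, site, and sign uniformly. Fix the learner's randomness and run it on the outcomes predicted by cases 1–3. This run does not depend on the sign, so it succeeds with probability at most $1/2$. Given the truth, the real run departs from it with probability at most $CNe^{-cs}+C\varepsilon N_*$. Here $N_*$ counts draws from source $a_*$ in the predicted run.

Let $N$ be a budget that suffices for all instances. We may assume $N\le n\beta^d$, so $CNe^{-cs}\le0.1$ for large $C_1$. The sequential bound gives $\varepsilon N\ge c$, so the rounding below costs only constants.

For one round, take $m_1=1$. Then $\mathbb EN_*\le N/m_2^d$. Choosing $m_2=\lceil(C'\varepsilon N)^{1/d}\rceil$ with $C'$ large would limit success to $0.7$. This choice must therefore violate (6), which gives $\varepsilon N\ge c(\beta/s)^d$.

For two rounds, the first round samples a source of block $b_*$ with probability at most $N/m_1^d$. If it does not, its predicted outcomes depend on the truth only through $b_*$. Given $b_*$, the second allocation is then independent of the site, and gives $a_*$ at most $N/m_2^d$ draws on average. Success is consequently at most

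$$0.6+N/m_1^d+C\varepsilon N/m_2^d.$$

Choosing $m_1=\lceil(10N)^{1/d}\rceil$ and $m_2$ as above would limit success to $0.8$. Again (6) must fail, so $\varepsilon N^2\ge c(\beta/s)^d$. □

### B.2 Proof of Theorem 2

Each design ends in the same way. Suppose the learner knows a pair $(Q,E)$ with overhang at most $v$ and $x_*\in Q$. It takes the list of Lemma 5 and applies Lemma 3 on $Q\cap X$ with $\eta=c\varepsilon$. With probability at least $0.99$, every point $\widehat x$ of the resulting set has $\max_jJ_j(\widehat x,x_*)\le\varepsilon$. This last round costs

$$\widetilde O\big((v+h)/\varepsilon\big).\tag{8}$$

**One round.** Use $Q=X$, $E=\{0\}$, and $v=\nu(X)\le C\beta^d$.

**Two rounds.** Take the list of Lemma 4 with $U=X$, $\eta=1$, and $v=\max(1,\sqrt{\varepsilon\beta^d})$. Lemma 3 gives a confidence set that is $0.01$-flat for this list, using $\widetilde O(\sqrt{\beta^d/\varepsilon})$ failures. Together with its core, this set has overhang at most $v$. Apply (8).

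**Three rounds.** Fix $A=(2d+2)(6d+8)$ and $\eta=\eta_0/(4A)<0.01$.

*First pilot.* We use $\widetilde O(h)$ failures to obtain a confidence set $Q$, a point $z_0\in X$, and a set $U\subseteq Q$ such that

$$\nu(U)\le C\beta^{d-1},\qquad\max_jD_j(z_0,x)\le A\eta\quad\text{for }x\in Q\setminus U.\tag{9}$$

For $z\in X$, let $B_z=\{x\in X:\max_jD_j(z,x)\le\eta\}$. This convex set is $\eta$-resolved, because $J_j$ is the midpoint gap of $D_j(z,\cdot)$. Among the $B_z$ of volume at least $\beta^{d-1}$, choose a maximal family $B_{z_1},B_{z_2},\dots$ with disjoint sets $\mathrm{mid}(B_{z_i})$. Put $t_i=|B_{z_i}|/\beta^{d-1}\ge1$. Disjointness gives $\sum_it_i\le C\beta$.

Define $Q_{ij}=\{x\in X:D_j(z_i,x)\le A\eta\}$ and $E_i=\bigcap_jQ_{ij}$. Convexity gives $E_i\subseteq z_i+A(B_{z_i}-z_i)$, so $|E_i|\le Ct_i\beta^{d-1}$. Apply Lemma 2(d) with $t=t_i$. It supplies a list $S_i$ for which $\widetilde E_i=\bigcap_{j\in S_i}Q_{ij}$ has $|\widetilde E_i\setminus E_i|\le C\beta^{d-1}$. By the shell bound, also $\nu(\widetilde E_i\setminus E_i)\le C\beta^{d-1}$. Since $d\ge3$,

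$$\sum_i\#S_i\le C\sum_it_i^{(d-1)/2}\le C\Big(\sum_it_i\Big)^{(d-1)/2}\le Ch.$$

Let $S_0$ be the list of Lemma 4 for the set $X$, with $v=\beta^{d-1}$ and resolution $\eta/(4d+4)$. Its length is $\widetilde O(\beta)\le\widetilde O(h)$. Use Lemma 3 to obtain $Q$ that is $\eta$-flat for the concatenation of all these lists.

If $|Q|\le C_2\beta^{d-1}$, take $U=Q$ and any $z_0$. The shell bound gives (9).

Otherwise, for $C_2$ large, the core from Lemma 4 contains $\mathrm{mid}(Q)$. If it missed a point of $\mathrm{mid}(Q)$, a separating halfspace would cut from $Q$ a convex set of volume $c|Q|>v$ outside the core, by Lemma 2(b).

Let $g$ be the centroid of $Q$. Lemma 2(a), applied to $D_j(g,\cdot)$ on $\mathrm{mid}(Q)$, shows that $\mathrm{mid}(Q)\subseteq B_g$. Hence $|B_g|\ge\beta^{d-1}$, and by maximality $\mathrm{mid}(B_g)$ meets some $B_{z_i}$. Now apply Lemma 2(a) twice to $D_j(z_i,\cdot)$. On $B_g$, it gives $D_j(z_i,g)\le(6d+6)\eta$ for every $j$. On $Q$, it then gives $D_j(z_i,\cdot)\le A\eta$ for every $j\in S_i$. Thus $Q\subseteq\widetilde E_i$, and (9) holds with $z_0=z_i$ and $U=Q\setminus E_i$.

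*Second pilot.* Let $Q'_j$ be the closed convex hull of $\{x\in X:H_j^2(z_0,x)\le\eta_0\}$, and put $E'=\bigcap_jQ'_j$. This set has nonempty interior by continuity, and it is $1$-resolved by Lemma 1(c). Lemma 2(d) with $t=\beta$ supplies a list $S'$ of length at most $Ch$ such that

$$\bigcap_{j\in S'}Q'_j\subseteq E'+2\mathbb B.$$

If $U$ is nonempty, also take the list of Lemma 4 for $U$, with $v=h$ and resolution one. By (9), its length is $\widetilde O(\beta^{d-1}/h)=\widetilde O(h)$. Use Lemma 3 to obtain a confidence set $Q'\subseteq Q$ that is $\eta$-flat for both lists.

If $Q'\subseteq U$, Lemma 4 gives a core with overhang at most $h$. Otherwise choose $x\in Q'\setminus U$. For $j\in S'$ and $y\in Q'$,

$$H_j(z_0,y)\le H_j(z_0,x)+H_j(x,y)\le\sqrt{A\eta}+\sqrt\eta\le\sqrt{\eta_0}.$$

Hence $Q'\subseteq E'+2\mathbb B$, and the pair $(E'+2\mathbb B,E')$ has overhang zero.

*Last round.* In either case, (8) is $\widetilde O(h/\varepsilon)$. The sample bounds hold for all outcomes, and all three confidence sets contain $x_*$ with probability at least $0.97$. □

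### B.3 Proofs of Theorem 3 and Corollary 1

If $n^\star(\theta_*)\le n$, every $\theta'\in\mathrm{Alt}(\theta_*)$ is at squared Hellinger distance at least $1/n$ from the truth under some source. Theorem 2 with $\varepsilon=1/(2n)$ therefore returns $\widehat\theta\notin\mathrm{Alt}(\theta_*)$. Every covered policy optimal for $\widehat\theta$ is then optimal for $\theta_*$. The matching lower bounds follow from Theorem 1 and $N_r\ge N_\infty$. □

For Corollary 1, apply Theorem 2 with $\varepsilon$ a small multiple of $\lambda$. Lemma 1(b) forces $\|\widehat x-x_*\|\le1$. By Lemma 1(a), each allocation's smallest information eigenvalue changes by a factor of at most $e^2$ between these points. The E-optimal allocation at $\widehat x$ thus loses at most $e^4$ at $x_*$. □

**The informed budget is attainable.** Suppose $n(\theta_*,w)\le n$ with $n\ge1$, and draw $N$ sources independently from $w$. For each alternative, the square root of its likelihood ratio has mean $(1-\sum_jw_jH_j^2)^N\le e^{-N/n}$. Take a $1/N$-net of the alternatives in $X$. If an alternative maximizes the likelihood, some net point has likelihood ratio at least $e^{-2}$. This has probability at most $e(C\beta N)^de^{-N/n}$, which is below $0.1$ for $N=\lceil Cn\log(\beta n)\rceil$. □

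## C SCOPE AND FUTURE DIRECTIONS

The rates are worst-case over instances, and particular collections of sources can be much easier. The lower-bound instances vary with the budget and use proposal probabilities that can be exponentially small in $\beta$. They are therefore consistent with the asymptotic efficiency of plug-in design on a fixed instance. We do not claim that Corollary 1 is tight.

The hidden factors include powers of $\log n$, so Theorem 3 fixes the exponent of $\beta$ when $\log n=\beta^{o(1)}$. We have not optimized the dependence on $d$, and the three-round argument uses $d\ge3$. The designs require exact geometric computations. Efficient versions, and extensions to unknown proposals or dynamics, remain open here.
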